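\documentclass[a4paper,10pt]{amsart}

\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{mathtools}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Con}{\mathcal{U}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Let}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\newcommand{\drv}{\,\mathrm{d}}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
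\newcommand{\step}[1]{\par\smallskip\noindent\textsf{#1}}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title[Worst-case growth under asymptotic switching statistics]{The exact worst-case growth rate of switched linear systems with given asymptotic switching statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study continuous-time switched linear systems with finitely many modes, possibly all unstable, and a strongly connected graph of transitions. Call two switching signals equivalent if their fractions of activation and their numbers of transitions per unit time agree asymptotically; these quantities need not converge or stay bounded. For every family of matrices and every signal we determine the largest Lyapunov exponent in the equivalence class. It is given by an integral, along scaling limits of the statistics, of the best rates that multiple Lyapunov-like functions certify for the diagonal blocks of the family. This number is negative if and only if all equivalent signals give exponential stability. The same holds for global asymptotic stability if no diagonal block has maximal exponent zero under arbitrary switching. For statistics normalized by time, this replaces the sufficient condition of Kundu and Chatterjee by the weakest possible one. Examples show that neither a single collection of Lyapunov-like functions nor a separate test of each block gives the right answer.
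\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

In a \emph{switched linear system} the state follows, at each time, one of finitely many linear differential equations, and a \emph{switching signal} decides which one \cite{Liberzon}. When some signals are destabilizing, one looks for properties of a signal that guarantee stability. Here we ask exactly how much can be deduced from its long-run statistics: how long each system is active, and how often each transition occurs.

The classical conditions constrain the signal on every interval of time, through an average dwell time \cite{HM} and a bound on the activation of the unstable systems \cite{Zhai}. Kundu and Chatterjee \cite{KC15} showed that asymptotic information suffices. Let $\nu(t)$ be the frequency of switching on $[0,t]$, let $\rho_{k\ell}(t)$ be the proportion of switches that go from $k$ to $\ell$, and let $\eta_j(t)$ be the fraction of time spent in system $j$. Fix Lyapunov-like functions with decay rates $\lambda_j\in\R$ and jump factors $\mu_{k\ell}$. Their theorem deduces global asymptotic stability from an inequality among the upper and lower limits of these quantities. In \cite[Theorem 5]{KC17} they weakened the hypothesis, for $\mu_{k\ell}\ge1$, to
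\begin{equation}
\label{e:KC}
\limsup_{t\to+\infty}\Bigl(\nu(t)\sum_{(k,\ell)}\rho_{k\ell}(t)\ln\mu_{k\ell}-\sum_j\lambda_j\eta_j(t)\Bigr)<0,
\end{equation}
and showed that \eqref{e:KC} also contains the classical conditions. An instability criterion of the same type appears in \cite{K18}, where it is noted that the signals between the two criteria call for other tools.

The converse results closest to this question concern uniform estimates. Wirth \cite{Wirth} characterized stability under dwell time by multiple norms. Della Rossa and Tanwani \cite{DT} showed that Lyapunov functions as in \cite{HM} exist exactly when the solutions obey a bound in terms of the elapsed time and the number of switches, uniformly over all signals. In discrete time, Kozyakin \cite{Kozyakin} studied matrix products whose frequencies are constrained on every sliding block. Asymptotic conditions differ from these in that the statistics may oscillate for ever, over intervals comparable with the elapsed time. This changes the answer.

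For a strongly connected graph of transitions we prove the following.
\begin{itemize}[label=\(\circ\), leftmargin=*]
\item For every family and every signal $\sigma$ we give a formula $\Gamma(\sigma)$ for the largest Lyapunov exponent among the signals with the same asymptotic statistics as $\sigma$. The family may be reducible, the statistics need not converge, and the frequency of switching may be unbounded.
\item The condition $\Gamma(\sigma)<0$ is necessary and sufficient for exponential stability under all these signals. It is also necessary and sufficient for global asymptotic stability under all of them, if no diagonal block of the family has maximal exponent zero under arbitrary switching. It follows from \eqref{e:KC} with quadratic functions or norms, and it can hold when \eqref{e:KC} fails for every choice of Lyapunov-like functions.
\item For the data used in \cite{KC15}, namely bounds on the upper and lower limits of the statistics, the worst exponent is the largest value of finitely many finite-dimensional concave programs. Here the frequency is assumed bounded away from zero and infinity.
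\end{itemize}
As in \cite{KC17}, we normalize the statistics by $t$. The subexponential decay that \cite{KC15} obtains from a sublinear normalization is outside our scope; see Remark \ref{r:h}.

Several ingredients are borrowed. Norms defined as suprema over products go back to Rota and Strang \cite{RS}, and converse theorems such as \cite{Wirth,DT} rest on this kind of construction. Joining products of an irreducible family by short connecting words is a device of Feng \cite{Feng}, and convex duality for Lyapunov exponents is standard in multifractal analysis \cite{FH}. It has been known since Perron \cite{Perron} that the exponents of a time-varying triangular system can exceed those of its diagonal. Related effects occur in the marginal instability \cite{CMS} and the entropy \cite{YSLH} of switched systems. Our formula is similar in spirit to the attainability theorems for central and exponential exponents \cite{Mill,Izobov}, where the coefficients are perturbed. In our problem the matrices are fixed, and only the signal may be rearranged.

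The setting is described in \S\ref{s:prelims}. The main result is stated and discussed in \S\ref{s:mainres}, examples follow in \S\ref{s:example}, and \S\ref{s:conclusion} lists what remains open. The proofs are in Appendices \ref{ap1} and \ref{ap2}.

\section{Preliminaries}
\label{s:prelims}

Let $\P=\{1,\dots,N\}$, $N\ge2$, index the family
\begin{equation}
\label{e:family}
\dot x(t)=A_ix(t),\qquad A_i\in\R^{d\times d},\quad i\in\P .
\end{equation}
The matrices are arbitrary. The admissible transitions are the edges of a directed graph $(\P,E)$ without self-loops, \emph{assumed throughout to be strongly connected}. (In any finite graph, a walk eventually stays in one strongly connected component.) A \emph{switching signal} is a right-continuous map $\sigma:[0,+\infty[\;\to\P$ with finitely many jumps on each bounded interval, all along edges. It generates the system
\begin{equation}
\label{e:swsys}
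\dot x(t)=A_{\sigma(t)}x(t),\qquad x(0)=x_0 .
\end{equation}
We write $\Phi_\sigma(t',t)$ for the transition matrix from time $t$ to time $t'$, put $\Phi_\sigma(t)\Let\Phi_\sigma(t,0)$, and define the Lyapunov exponent
\[
\chi(\sigma)\Let\limsup_{t\to+\infty}\frac1t\ln\norm{\Phi_\sigma(t)},
\]
where $\norm{\cdot}$ is the Euclidean norm or the operator norm induced by it.

\begin{definition}
For a given $\sigma$, the system \eqref{e:swsys} is \emph{globally asymptotically stable} (GAS) if $\Phi_\sigma(t)\to0$ as $t\to+\infty$, and \emph{exponentially stable} if $\chi(\sigma)<0$.
\end{definition}

By linearity, this notion of GAS is the one used in \cite{KC15}.

\subsection{Properties of the family \eqref{e:family}}

Let $\A$ be the real algebra generated by $I,A_1,\dots,A_N$. We use Wedderburn's principal theorem \cite[Chapter 11]{Pierce} in the following form.

\begin{fact}
\label{f:wedderburn}
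As a vector space, $\A=\A_1\oplus\dots\oplus\A_p\oplus\Rad$. Here $\Rad$ is a two-sided ideal with $\Rad^d=\{0\}$, the $\A_b$ are simple subalgebras with $\A_b\A_{b'}=\{0\}$ for $b\ne b'$, and their unit elements $\Pi_b$ add up to $I$.
\end{fact}

Fix such a decomposition and call $b\in\{1,\dots,p\}$ a \emph{block}. The map that sends $X\in\A$ to its component $X^b\in\A_b$ is an algebra homomorphism. Let $\abs{X}_b$ be the operator norm of $X^b$ on $\Pi_b\R^d$. In concrete terms, put the family in block triangular form with irreducible diagonal blocks. Then $b$ labels these diagonal blocks up to simultaneous similarity, and $(A_i^b)_{i\in\P}$ is the direct sum of those with label $b$. If the family is \emph{irreducible}, that is, has no nontrivial common invariant subspace, then $p=1$ and $A_i^1=A_i$.

The next notion describes the orders in which a solution can pass through the blocks.

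\begin{definition}
A sequence $(b_1,\dots,b_q)$ of blocks is a \emph{chain} if
\[
\Pi_{b_q}\A\,\Pi_{b_{q-1}}\A\cdots\A\,\Pi_{b_1}\ne\{0\}.
\]
An \emph{itinerary} is a step function $\bb$ on $[0,1]$ that equals $b_k$ on $]u_{k-1},u_k[$, where $(b_1,\dots,b_q)$ is a chain and $0=u_0\le\dots\le u_q=1$.
\end{definition}

Deleting an entry of a chain, or repeating an entry in place, gives a chain. Since $\Pi_{b'}\A\,\Pi_b\subset\Rad$ for $b\ne b'$, a chain changes value at most $d-1$ times. Every itinerary therefore comes from a chain with $q\le d$.

Let $\I$ be the disjoint union of $\P$ and $E$. A vector $z\in\R^\I$ has \emph{time coordinates} $z_j$, $j\in\P$, and \emph{edge coordinates} $z_e$, $e\in E$.

\begin{definition}
Norms $V_i$, $i\in\P$, on $\Pi_b\R^d$ are \emph{Lyapunov-like functions} for the block $b$, with constants $\lambda_i\in\R$ and $\mu_e\ge1$, if for all $x\in\Pi_b\R^d$
\begin{equation}
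\label{e:lyap}
\begin{aligned}
V_i\bigl(\exp(tA_i^b)x\bigr)&\le\exp(-\lambda_it)V_i(x),&& i\in\P,\ t\ge0,\\
V_j(x)&\le\mu_{ij}V_i(x),&&(i,j)\in E.
\end{aligned}
\end{equation}
The linear function
\begin{equation}
\label{e:L}
L(z)\Let\sum_{e\in E}z_e\ln\mu_e-\sum_{j\in\P}\lambda_jz_j
\end{equation}
is then called a \emph{certificate} for $b$.\footnote{The functions in \cite{KC15} are squares of Euclidean-type norms, which doubles $L$. Requiring $\mu_e\ge1$ is only a normalization. Without it the product of the $\mu_e$ around each cycle is still at least $1$. If $m_i$ is the least product along a walk from $1$ to $i$, the norms $V_i/m_i$ have jump factors $\mu_{ij}m_i/m_j\ge1$, with the same products around cycles.}
\end{definition}

Let $\Delta$ be the simplex of probability vectors on $\P$, and let $S\Let\Delta\times[0,+\infty]^E$. A point of $S$ is \emph{finite} if all its coordinates are. We give $[0,+\infty]^\I$ the metric
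\[
\dist(z,z')\Let\max_{i\in\I}\abs{\varphi(z_i)-\varphi(z_i')},\qquad \varphi(x)\Let\frac{x}{1+x},\quad\varphi(+\infty)\Let1,
\]
for which $S$ is compact. With the convention $\infty\cdot0=0$, each certificate is a continuous map from $S$ to $]-\infty,+\infty]$. The best rate certified for the block $b$ is
\begin{equation}
\label{e:Lambda}
\Lambda_b(s)\Let\inf\{L(s): L\text{ is a certificate for }b\},\qquad s\in S.
\end{equation}
As an infimum of continuous functions, $\Lambda_b$ is upper semicontinuous. Let $a$ be the largest of the numbers $\norm{A_i}$ and $\abs{A_i}_b$. The Euclidean norm satisfies \eqref{e:lyap} with $\lambda_i=-a$ and $\mu_e=1$, and \eqref{e:lyap} always forces $\lambda_i\le a$. Hence $\abs{\Lambda_b}\le a$ on $S$.

We also use \eqref{e:Lambda} for $z\in[0,+\infty[^\I$. This extension is concave and positively homogeneous, and it vanishes when all time coordinates do.

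\subsection{Properties of switching signals}

The \emph{record} $Y^\sigma(t)\in\R^\I$ lists the time $Y_j^\sigma(t)$ spent in each mode $j$, and the number $Y^\sigma_e(t)$ of transitions along each edge $e$, during $]0,t]$. The \emph{statistic} of $\sigma$ is
\[
s^\sigma(t)\Let Y^\sigma(t)/t\in S .
\]
In the notation of \S\ref{s:intro}, $s^\sigma_j=\eta_j$ and $s^\sigma_e=\nu\rho_e$. Let $\Omega(\sigma)\subset S$ be the set of limit points of $s^\sigma(t)$ as $t\to+\infty$.

A \emph{circulation} is a nonnegative vector in $\R^E$ whose inflow equals its outflow at every vertex. Equivalently, it is a nonnegative combination of indicator vectors of simple directed cycles. The edge counts of a walk become a circulation once the walk is closed by a shortest path. So the edge part of each finite point of $\Omega(\sigma)$ is a circulation.

\begin{definition}
Two signals are \emph{equivalent}, written $\sigma\sim\sigma'$, if
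\[
\dist\bigl(s^\sigma(t),s^{\sigma'}(t)\bigr)\to0\quad\text{as }t\to+\infty .
\]
\end{definition}

If $0<\liminf\nu\le\limsup\nu<+\infty$ for $\sigma$, this says precisely that the functions $\nu$, $\rho_e$ and $\eta_j$ of the two signals differ by $o(1)$.

The set $\Omega(\sigma)$ does not show how fast, or in which order, its points are visited. That information is kept by the following objects.

\begin{definition}
A \emph{profile} of $\sigma$ is a map $y:[0,1]\to[0,+\infty]^\I$ such that, for some sequence $t_n\to+\infty$,
\[
y(u)=\lim_{n\to\infty}Y^\sigma(ut_n)/t_n\qquad\text{for all }u\in[0,1].
\]
Its \emph{velocity} $\dot y(u)$ has $i$-th coordinate $+\infty$ if $y_i(u)=+\infty$, and the derivative of $y_i$ at $u$ otherwise.
\end{definition}

By Helly's selection theorem, every sequence $t_n\to+\infty$ has a subsequence that defines a profile. The coordinates of a profile are nondecreasing, and its time coordinates are $1$-Lipschitz with sum $u$. Thus $\dot y(u)$ exists and lies in $S$ for almost every $u$. Since $Y^\sigma(ut)/t=u\,s^\sigma(ut)$, equivalent signals have the same profiles.

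The first assertion below is the usual multiple Lyapunov function estimate. The second shows that it cannot be improved within one block.

\begin{prop}
\label{p:block}
Let $b$ be a block.
\begin{enumerate}[label=\textup{(\roman*)}, leftmargin=*]
\item For each certificate $L$ for $b$ there is $C$ such that, for all $\sigma$ and $0\le t\le t'$,
\[
\ln\abs{\Phi_\sigma(t',t)}_b\le C+L\bigl(Y^\sigma(t')-Y^\sigma(t)\bigr).
\]
\item For each $s\in S$ and $\zeta>0$ there are a number $R$ and a signal $\pi$, with at most $R$ switches in any interval of length one, such that for all $t\ge0$, $j\in\P$ and $e\in E$,
\begin{gather*}
\abs{Y_j^\pi(t)-s_jt}\le\zeta t+R,\qquad Y_e^\pi(t)\le(s_e+\zeta)t+R,\\
\ln\abs{\Phi_\pi(t)}_b\ge(\Lambda_b(s)-\zeta)t-R .
\end{gather*}
\item The certificates for $b$ form a convex set.
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{ap1}.

\section{Main result}
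\label{s:mainres}

For a switching signal $\sigma$ define
\begin{equation}
\label{e:Gamma}
\Gamma(\sigma)\Let\sup_{y,\bb}J(y,\bb),\qquad J(y,\bb)\Let\int_0^1\Lambda_{\bb(u)}\bigl(\dot y(u)\bigr)\drv u,
\end{equation}
where $y$ ranges over the profiles of $\sigma$ and $\bb$ over the itineraries.

\begin{theorem}
\label{t:main}
Consider any family \eqref{e:family} with a strongly connected graph of transitions, and any switching signal $\sigma$.
\begin{enumerate}[label=\textup{(\roman*)}, leftmargin=*]
\item The largest exponent in the class of $\sigma$ is attained, and
\[
\max_{\sigma'\sim\sigma}\chi(\sigma')=\Gamma(\sigma).
\]
\item The system \eqref{e:swsys} is exponentially stable for every $\sigma'\sim\sigma$ if and only if $\Gamma(\sigma)<0$.
\item Suppose that
\begin{equation}
\label{e:noncritical}
\max_{s\in S}\Lambda_b(s)\ne0\quad\text{for every block }b.
\end{equation}
If $\Gamma(\sigma)\ge0$, then some $\sigma'\sim\sigma$ has an unbounded solution. Hence \eqref{e:swsys} is GAS for every $\sigma'\sim\sigma$ if and only if $\Gamma(\sigma)<0$.
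\end{enumerate}
\end{theorem}

Often only bounds on the limit points of the statistic are known. Let $K\subset S$ be a nonempty compact convex set of finite points whose edge parts are circulations. Let $Z_q(K)$ be the compact convex set of tuples $(z^1,\dots,z^q)$ such that
\[
0\eqqcolon z^0\le z^1\le\dots\le z^q\ \text{ coordinatewise},\qquad z^k\in[0,1]\cdot K,\qquad z^q\in K.
\]

\begin{cor}
\label{c:convex}
For such a set $K$,
\begin{align}
\max_{\sigma:\,\Omega(\sigma)\subset K}\chi(\sigma)
&=\max_{(b_1,\dots,b_q)}\ \max_{Z_q(K)}\ \sum_{k=1}^q\Lambda_{b_k}(z^k-z^{k-1})\label{e:primal}\\
&=\max_{(b_1,\dots,b_q)}\ \inf_{L_1,\dots,L_q}\ \max_{Z_q(K)}\ \sum_{k=1}^qL_k(z^k-z^{k-1}),\label{e:dual}
\end{align}
where $(b_1,\dots,b_q)$ ranges over the chains with $q\le d$, and $L_k$ over the certificates for $b_k$. This number is negative if and only if \eqref{e:swsys} is exponentially stable whenever $\Omega(\sigma)\subset K$. Under \eqref{e:noncritical} the same equivalence holds for GAS.
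\end{cor}

Both statements are proved in Appendix \ref{ap2}. The remarks below compare them with earlier conditions.

\begin{remark}
\label{r:contains}
Suppose that $\sigma$ satisfies \eqref{e:KC} for quadratic functions or norms on $\R^d$, with $\mu_e\ge1$. By \cite[Theorem 6]{KC17}, this covers the hypothesis of \cite{KC15} for such constants and the normalization by $t$. Condition \eqref{e:KC} says that the function \eqref{e:L} is negative on $\Omega(\sigma)$. Equivalent signals have the same limit points, so the estimate of Proposition \ref{p:block}(i), written on $\R^d$, gives all of them a negative exponent. Thus $\Gamma(\sigma)<0$. More generally, by Theorem \ref{t:main}(ii), \emph{every} sufficient condition for exponential stability that does not distinguish between equivalent signals implies $\Gamma(\sigma)<0$.
\end{remark}

\begin{remark}
The data of \cite{KC15} are numbers $\check\nu,\hat\nu,\hat\rho_e,\check\eta_j,\hat\eta_j$ that bound the lower and upper limits of $\nu,\rho_e,\eta_j$. Let $0<\check\nu\le\hat\nu<+\infty$. A signal obeys these bounds exactly when $\Omega(\sigma)$ lies in the polytope $K$ defined by the circulation equations and
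\[
\check\nu\le\sum_{e\in E}s_e\le\hat\nu,\qquad s_e\le\hat\rho_e\sum_{e'\in E}s_{e'},\qquad\check\eta_j\le s_j\le\hat\eta_j .
\]
Corollary \ref{c:convex} therefore characterizes the data that guarantee exponential stability. By \eqref{e:dual}, such a guarantee always has a proof that consists, for each chain, of at most $d$ certificates and one linear program. For triangular matrices the $\Lambda_b$ are linear, and \eqref{e:primal} is itself a linear program for each chain.
\end{remark}

\begin{remark}
\label{r:special}
Formula \eqref{e:Gamma} departs from \eqref{e:KC} in two ways: the certificate may change along a profile, and so may the block. If $s^\sigma(t)\to s$, then $\dot y=s$ and $\Gamma(\sigma)=\max_b\Lambda_b(s)$. If the family is irreducible, inequality \eqref{e:jensen} below gives $\Gamma(\sigma)\le\max_{\Omega(\sigma)}\Lambda_1$. In general, however, negativity of every $\Lambda_b$ on $\Omega(\sigma)$ does not imply stability, and $\Omega(\sigma)$ does not determine the sign of $\Gamma(\sigma)$. Both facts are shown in \S\ref{s:example}.
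\end{remark}

\begin{remark}
To prove stability one may replace each $\Lambda_b$ by the minimum of finitely many certificates, for instance quadratic ones. At finite points of $S$ nothing is lost by using only norms whose $2m$-th powers, for some $m$, are sums of squares of polynomials; compare \cite{MBC} for arbitrary switching. Indeed, given \eqref{e:lyap} and $\eps\in\;]0,1[$, choose finitely many linear forms $f_{ik}$ with $(1-\eps)V_i\le\max_k\abs{f_{ik}}\le V_i$, and put
\[
V_{i,m}(x)\Let\Bigl(\int_0^\infty\sum_kf_{ik}\bigl(\exp((\lambda_i-\eps)t)\exp(tA_i^b)x\bigr)^{2m}\drv t\Bigr)^{1/(2m)}.
\]
This is a norm of the required kind, with decay rate $\lambda_i-\eps$. As $m\to\infty$ it converges to a norm between $(1-\eps)V_i$ and $V_i$. The convergence is pointwise, hence uniform on the unit sphere by convexity. For large $m$ the $\mu_e$ thus increase by a factor of at most $(1-\eps)^{-2}$.
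\end{remark}

\begin{remark}
By Proposition \ref{p:block}(i)--(ii), $\max_S\Lambda_b$ is the supremum of the exponents of the block $b$ over all signals. Replacing every $A_i$ by $A_i+cI$ adds $c$ to it, so \eqref{e:noncritical} fails for at most $d$ values of $c$. Some such hypothesis is needed to obtain an unbounded solution, as the family $A_i=0$ shows.
\end{remark}

\begin{remark}
\label{r:h}
In \cite{KC15} the record may be divided by any class $\mathcal K_\infty$ function $h(t)$. If $h(t)/t\to+\infty$, all the fractions of activation tend to zero, and the strict inequality required there cannot hold with $\mu_e\ge1$. Theorem \ref{t:main} does apply to superlinear switching, through the infinite points of $S$. If $h(t)=o(t)$, the estimate in \cite{KC15} gives decay at a subexponential rate, which our theorem does not recover. As in \cite{KC15}, the transient constants in our stability estimates depend on the signal.
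\end{remark}

\section{Numerical examples}
\label{s:example}

\subsection{The systems}
Let $\P=\{1,2\}$, with both transitions admissible, and
\[
A_1=\pmat{-3&1\\0&1},\qquad A_2=\pmat{1&1\\0&-3}.
\]
Both systems are unstable, so \eqref{e:KC} holds for no signal. The matrices do not commute, so $\A$ is the algebra of all upper triangular matrices. Take $\Pi_1=\operatorname{diag}(1,0)$ and $\Pi_2=\operatorname{diag}(0,1)$. Then $(2,1)$ is a chain and $(1,2)$ is not. In terms of the time coordinates $s_1,s_2$,
\[
\Lambda_1(s)=-3s_1+s_2,\qquad\Lambda_2(s)=s_1-3s_2 .
\]
In particular, \eqref{e:noncritical} holds.

\subsection{The switching signals}
For $0\le\kappa<\frac12$ let
\[
K_\kappa\Let\{s\in S:\abs{s_1-\tfrac12}\le\kappa,\ s_{(1,2)}=s_{(2,1)}=1\}.
\]
We consider all signals with $\Omega(\sigma)\subset K_\kappa$. One of them, $\sigma_{\mathrm{slow}}$, begins each interval $[k,k+1[$ in mode $1$ and passes to mode $2$ after time $\frac12+\kappa\sin\ln\ln(k+3)$.

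\subsection{The verification}
In \eqref{e:primal} it suffices to use the chain $(2,1)$. Write the time parts of $z^1$ and $z^2$ as $(\frac u2+v,\frac u2-v)$ and $(\frac12+v',\frac12-v')$. We must maximize $8v-4v'-1$ subject to
\[
0\le u\le1,\qquad\abs v\le\kappa u,\qquad\abs{v'}\le\kappa,\qquad\abs{v'-v}\le\tfrac12(1-u).
\]
For fixed $u$ the optimum has $v=\kappa u$ and equals
\[
\min\{8\kappa u+4\kappa-1,\ 1-(2-4\kappa)u\}.
\]
The two terms agree at $u=(1-2\kappa)/(1+2\kappa)$, where $v'=-\kappa$. Hence
\[
\max_{\sigma:\,\Omega(\sigma)\subset K_\kappa}\chi(\sigma)=1-\frac{2(1-2\kappa)^2}{1+2\kappa}.
\]
All these signals give GAS if and only if $\kappa<(5-\sqrt{17})/8\approx0.1096$. Testing the two blocks separately would give the wrong threshold $\frac14$.

Now take $\kappa=\frac16$. The worst exponent is $\frac13$. The signal constructed in the proof of Corollary \ref{c:convex} attains it and has both endpoints of $K_\kappa$ as limit points, so its limit set is $K_\kappa$. The signal $\sigma_{\mathrm{slow}}$ has the same limit set, because its fraction $\eta_1(t)$ is $\frac12+\kappa\sin\ln\ln t+o(1)$. Its profiles are linear, so $\Gamma(\sigma_{\mathrm{slow}})=4\kappa-1=-\frac13$. Thus Theorem \ref{t:main} proves stability under $\sigma_{\mathrm{slow}}$, and no criterion based only on the limit points of the statistic can do so.

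\subsection{An irreducible family}
Take the graph $1\to2\to3\to1$ and
\[
A_1=\pmat{-\frac14&1\\0&-\frac14},\qquad A_2=A_1^\top,\qquad A_3=-\tfrac14I .
\]
For $\theta>0$ the common norm $(x_1^2+\theta^2x_2^2)^{1/2}$ gives a certificate equal to $s_1/(2\theta)+\theta s_2/2-\frac14$ on $S$. Hence $\Lambda_1(s)\le\sqrt{s_1s_2}-\frac14$.

Let $\sigma$ visit $1,2,3$ once in each interval $[2k,2k+2[$. It spends time $1/(k+2)$ in each of two modes and the rest in a dominant mode. For $n!\le k<(n+1)!$ the dominant mode is the $n$-th term of $1,3,2,3,1,3,2,3,\dots$. Then $s_1s_2=0$ on $\Omega(\sigma)$, and $\Gamma(\sigma)\le-\frac14$ by Remark \ref{r:special}.

No choice of Lyapunov-like functions satisfies \eqref{e:KC} for this signal. Indeed, $\Omega(\sigma)$ contains the two points with time parts $(1,0,0)$ and $(0,1,0)$ and all edge coordinates $\frac12$. By linearity, \eqref{e:KC} would also hold at their midpoint, and hence for the periodic signal with holding times $1,1,\eps$ when $\eps$ is small. But the transition matrix of that signal over one period has spectral radius $\exp(-(2+\eps)/4)\,(3+\sqrt5)/2>1$.

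\section{Concluding remarks}
\label{s:conclusion}

We have found the largest Lyapunov exponent compatible with the asymptotic behaviour of the fractions of activation and the transition rates, and with it the weakest condition for exponential stability that these quantities can express. We do not decide GAS when $\Gamma(\sigma)=0$ and \eqref{e:noncritical} fails. An exact result for sublinear normalizations remains open, as does a formula for the smallest exponent in an equivalence class.

\appendix
\section{}
\label{ap1}

Here we prove Proposition \ref{p:block}, after a lemma that is also used in Appendix \ref{ap2}.

A \emph{segment} $w$ is the restriction of a signal to a compact interval, up to translation of time. It has a duration $\abs w\ge0$, a record $Y(w)$ and a transition matrix $\Phi_w\in\A$. If $w'$ starts in the mode in which $w$ ends, the concatenation $ww'$ is a segment with $Y(ww')=Y(w)+Y(w')$ and $\Phi_{ww'}=\Phi_{w'}\Phi_w$. A \emph{loop} is a segment that starts and ends in mode $1$.

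Attaching a segment of duration $\tau$ at either end of $w$ changes $\ln\norm{\Phi_w}$ and $\ln\abs{\Phi_w}_b$ by at most $a\tau$. By strong connectivity, any segment can be \emph{completed} to a loop by adding at most $2$ units of time and $2N$ switches.

\begin{lemma}
\label{l:glue}
There is a finite set $\Con$ of loops, called connectors, with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}, leftmargin=*]
\item There is $c\in\;]0,1]$ such that, for every block $b$ and all $X,X'\in\A$,
\[
\max_{v\in\Con}\abs{X'\Phi_vX}_b\ge c\,\abs{X'}_b\abs X_b .
\]
\item For every chain $(b_1,\dots,b_q)$ there is $c'>0$ such that, for all $X_1,\dots,X_q\in\A$,
\[
\max_{v_0,\dots,v_q\in\Con}\norm{\Phi_{v_q}X_q\Phi_{v_{q-1}}\cdots\Phi_{v_1}X_1\Phi_{v_0}}\ge c'\prod_{k=1}^q\abs{X_k}_{b_k}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The linear span of the matrices of loops is a closed subalgebra of $\A$ that contains $I$. It contains each $\exp(tA_i)$, $t>0$, because a loop can spend time $t$ in mode $i$ and arbitrarily little time elsewhere. So it contains each $A_i$ and equals $\A$. Choose $\Con$ so that the matrices $\Phi_v$, $v\in\Con$, form a basis of $\A$.

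(a) Suppose $X^b\ne0$. Since $\A_b$ is simple, the products $PX^bQ$ with $P,Q\in\A_b$ span $\A_b$. If the left-hand side vanishes, then $X'^b\A_bX^b=\{0\}$, and therefore $X'^b=X'^b\Pi_b=0$. Homogeneity and compactness now give (a).

(b) We must rule out cancellation by the components of the $X_k$ in $\Rad$. Put $\Rad^0\Let\A$. Choose integers $n_k\ge0$ and elements $B_k\in\Rad^{n_k}$ such that
\[
B_q\Pi_{b_q}B_{q-1}\cdots B_1\Pi_{b_1}B_0\ne0,
\]
with $n_0+\dots+n_q$ as large as possible. Such choices exist by the definition of a chain, and the sum is always less than $d$. Define the multilinear map
\[
H(X_1,\dots,X_q)\Let B_q(\Pi_{b_q}X_q\Pi_{b_q})B_{q-1}\cdots B_1(\Pi_{b_1}X_1\Pi_{b_1})B_0 .
\]
The factor $X_k\Pi_{b_k}B_{k-1}$ lies in $\Rad^{n_{k-1}}$, and in $\Rad^{n_{k-1}+1}$ if $X_k\in\Rad$. By maximality, $H$ vanishes as soon as one argument lies in $\Rad$. So $H$ depends only on $X_1^{b_1},\dots,X_q^{b_q}$. The same is true of
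\[
\bar H(X_1,\dots,X_q)\Let\max\norm{H(P_1X_1Q_1,\dots,P_qX_qQ_q)},
\]
where the maximum is over $P_k,Q_k\in\A_{b_k}$ of norm at most $1$.

The function $\bar H$ is continuous and absolutely homogeneous in each argument. If every $X_k^{b_k}$ is nonzero, then $\bar H>0$, because the products $P_kX_k^{b_k}Q_k$ span $\A_{b_k}$ and $H(\Pi_{b_1},\dots,\Pi_{b_q})\ne0$. By compactness, $\bar H$ is at least a positive constant times $\prod_k\abs{X_k}_{b_k}$. Finally, each matrix in the definition of $\bar H$ has the form $B_q'X_qB'_{q-1}\cdots X_1B_0'$, with the $B_k'$ in a fixed bounded subset of $\A$. Expanding the $B_k'$ in the basis $(\Phi_v)_{v\in\Con}$ gives (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:block}]
Assertion (i) follows by applying \eqref{e:lyap} on each holding interval and at each switch, and comparing the $V_i$ with the Euclidean norm.

For the rest, note that for any loops $w_1,w_2,\dots$, Lemma \ref{l:glue}(a) lets us choose connectors $v_1,v_2,\dots$ one after another so that
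\begin{equation}
\label{e:greedy}
\abs{\Phi_{w_1v_1w_2\cdots v_{k-1}w_k}}_b\ge c^{k-1}\prod_{l=1}^k\abs{\Phi_{w_l}}_b\qquad\text{for every }k.
\end{equation}
We call this \emph{gluing} the loops. Fix $s\in S$. Let $E'\Let\{e\in E:s_e<+\infty\}$ and $D\Let\Delta\times[0,+\infty[^{E'}$. Let $\bar s\in D$ be obtained from $s$ by dropping its infinite coordinates.

\step{Step 1: a concave function.} Let $G$ be the set of $(z,\gamma)\in D\times\R$ such that for every $\xi>0$ there is a loop $w$ with $\abs w\ge1/\xi$ and
\begin{equation}
\label{e:approx}
\Bigl|\frac{Y_j(w)}{\abs w}-z_j\Bigr|\le\xi,\qquad\frac{Y_e(w)}{\abs w}\le z_e+\xi,\qquad\frac{\ln\abs{\Phi_w}_b}{\abs w}\ge\gamma-\xi
\end{equation}
for all $j\in\P$ and $e\in E'$. The set $G$ is closed, is stable under decreasing $\gamma$, and lies in $\{\gamma\le a\}$. It contains $D\times\{-a\}$: follow a fixed closed walk through all vertices, with suitable long holding times.

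The set $G$ is also convex. Take two of its points, loops $w,w'$ satisfying \eqref{e:approx} for them, and $\theta\in\;]0,1[$. Glue $k$ copies of $w$ and $k'$ copies of $w'$, where $k\abs w/(k\abs w+k'\abs{w'})$ is within $\xi$ of $\theta$. Since $\abs w,\abs{w'}\ge1/\xi$, the connectors and the factors $c$ contribute $O(\xi)$ per unit time. The resulting loop satisfies \eqref{e:approx} for the convex combination, with $O(\xi)$ in place of $\xi$.

Thus $G$ is the hypograph of an upper semicontinuous concave function $F:D\to[-a,a]$. Such a function on a closed convex set is the pointwise infimum of its affine majorants \cite[Theorem 12.1]{Rock}.

\step{Step 2: every affine majorant of $F$ is a certificate.} The time coordinates add up to $1$ on $D$, so an affine majorant $L$ can be written in the form \eqref{e:L}, with $\mu_e=1$ for $e\notin E'$. Since $L\ge-a$ on $D$, we have $\mu_e\ge1$ for $e\in E'$ too. Put
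\[
f(w)\Let\ln\abs{\Phi_w}_b-L(Y(w)),\qquad C_0\Let\abs{\ln c}+\max_{v\in\Con}\abs{L(Y(v))}.
\]
Suppose that a loop $w$ has $f(w)>C_0$; then $\abs w>0$. Gluing $k$ copies gives loops $W_k$ with $f(W_k)\ge k(f(w)-C_0)$, $\abs{W_k}\ge k\abs w$ and $Y(W_k)=O(k)$. Any limit point of $(Y(W_k),\ln\abs{\Phi_{W_k}}_b)/\abs{W_k}$ yields a point of $G$ strictly above the graph of $L$, which is impossible. So $f\le C_0$ on loops. By completion, $f$ is bounded above on all segments.

For $x\in\Pi_b\R^d$ define
\[
V_i(x)\Let\sup\bigl\{\exp\bigl(-L(Y(w))\bigr)\norm{\Phi_w^bx}: w\text{ starts in mode }i\bigr\}.
\]
This is finite and at least $\norm x$, so it is a norm. Restricting the supremum to segments that first stay in mode $i$ for time $t$ gives the first inequality in \eqref{e:lyap}. Restricting it to segments that stay in $i$ for time $t>0$ and then switch to $j$ gives
\[
V_i(x)\ge\exp(\lambda_it)\,\mu_{ij}^{-1}\,V_j\bigl(\exp(tA_i^b)x\bigr).
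\]
Letting $t\downarrow0$ gives the second inequality. Hence $L$ is a certificate.

\step{Step 3: conclusion.} Steps 1 and 2 give $F(\bar s)\ge\Lambda_b(s)$. Take a loop $w$ with $\abs w\ge1/\xi$ that satisfies \eqref{e:approx} for $(\bar s,\Lambda_b(s))$, and let $\pi$ be obtained by gluing infinitely many copies of it. At the end of each copy, the three inequalities in (ii) hold with $R=0$ and with $O(\xi)$ in place of $\zeta$, where the implied constant does not depend on $w$. Between consecutive ends all the quantities change by bounded amounts. The number of switches per unit interval is bounded as well. Choosing $\xi$ small and then $R$ large proves (ii).

For (iii) take $E'=E$. Every certificate majorizes $F$, by (i) and because $\mu_e\ge1$. Step 2 gives the converse. So the certificates are exactly the linear functions that majorize $F$ on $D$, and these form a convex set.
\end{proof}

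\section{}
\label{ap2}

We now prove Theorem \ref{t:main} and Corollary \ref{c:convex}. We begin with an averaging inequality. Let $y$ be a profile and $0\le\alpha<\beta\le1$. Suppose that $s\in S$ satisfies $(\beta-\alpha)s_j=\int_\alpha^\beta\dot y_j$ for $j\in\P$ and $(\beta-\alpha)s_e\ge\int_\alpha^\beta\dot y_e$ for $e\in E$. Then
\begin{equation}
\label{e:jensen}
\int_\alpha^\beta\Lambda_b(\dot y(u))\drv u\le(\beta-\alpha)\Lambda_b(s),
\end{equation}
because $\int_\alpha^\beta\Lambda_b(\dot y)\le\int_\alpha^\beta L(\dot y)\le(\beta-\alpha)L(s)$ for every certificate $L$. In checking the hypothesis we use that the integral of the derivative of a finite nondecreasing function is at most its increment, with equality for Lipschitz functions.

\begin{lemma}
\label{l:upper}
For every signal $\sigma$ there are a profile $y$ of $\sigma$ and an itinerary $\bb$ such that $\chi(\sigma)\le J(y,\bb)$.
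\end{lemma}

\begin{proof}
Write $A_i=\sum_bA_i^b+R_i$ with $R_i\in\Rad$. The system with matrices $\sum_bA_i^b$ has transition matrix $\Psi(t',t)=\sum_b\Phi_\sigma(t',t)^b$. Since $\Rad^d=\{0\}$, repeated variation of constants terminates:
\[
\Phi_\sigma(t)=\sum_{q=1}^d\ \int\limits_{0\le\tau_1\le\dots\le\tau_{q-1}\le t}\Psi(t,\tau_{q-1})R_{\sigma(\tau_{q-1})}\cdots R_{\sigma(\tau_1)}\Psi(\tau_1,0)\drv\tau ,
\]
where the term $q=1$ is $\Psi(t,0)$. When each $\Psi$ is expanded into blocks, only chains give nonzero terms. Hence
\begin{equation}
\label{e:dyson}
\norm{\Phi_\sigma(t)}\le C(1+t)^{d-1}\max\prod_{k=1}^q\abs{\Phi_\sigma(\tau_k,\tau_{k-1})}_{b_k},
\end{equation}
where the maximum is over the chains with $q\le d$ and the times $0=\tau_0\le\dots\le\tau_q=t$.

Choose $t_n\to+\infty$ with $t_n^{-1}\ln\norm{\Phi_\sigma(t_n)}\to\chi(\sigma)$. After passing to a subsequence, $(t_n)$ defines a profile $y$, the maximizing chain in \eqref{e:dyson} is constant, and the maximizing times satisfy $\tau_k/t_n\to u_k$. This defines $\bb$. Moving $\tau_k$ to $u_kt_n$ changes the logarithm of the product by $o(t_n)$. It therefore suffices to show that, for every block $b$ and $0\le\alpha<\beta\le1$,
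\begin{equation}
\label{e:blockupper}
\limsup_{n\to\infty}\frac1{t_n}\ln\abs{\Phi_\sigma(\beta t_n,\alpha t_n)}_b\le\int_\alpha^\beta\Lambda_b(\dot y(u))\drv u .
\end{equation}

Divide $[\alpha,\beta]$ into $m$ equal intervals. For $u$ inside one of them, $[\alpha',\beta']$, let $s^m(u)\in S$ be the quotient $(y(\beta')-y(\alpha'))/(\beta'-\alpha')$, read as $+\infty$ in the coordinates where $y(\beta')$ is infinite. A certificate with $L(s^m(u))<+\infty$ has $\mu_e=1$ in those coordinates. For such a certificate Proposition \ref{p:block}(i) gives
\[
\limsup_{n\to\infty}\frac1{t_n}\ln\abs{\Phi_\sigma(\beta't_n,\alpha't_n)}_b\le(\beta'-\alpha')L(s^m(u)).
\]
Take the infimum over $L$ on each interval and use submultiplicativity. The left-hand side of \eqref{e:blockupper} is then at most $\int_\alpha^\beta\Lambda_b(s^m(u))\drv u$. As $m\to\infty$ we have $s^m(u)\to\dot y(u)$ in $S$ for almost every $u$. Since $\Lambda_b$ is bounded and upper semicontinuous, Fatou's lemma gives \eqref{e:blockupper}.
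\end{proof}

The next lemma rearranges a signal on one long interval, so that a prescribed growth is realized while the statistic changes little at \emph{every} time. The exceptional interval $[\alpha,\beta]$ is needed only for Theorem \ref{t:main}(iii).

\begin{lemma}
\label{l:surgery}
Let $y$ be a profile of $\sigma$, let $\bb$ be an itinerary, let $s^*\in S$ be finite, and let $0<\alpha\le\beta\le1$. Put
\[
J^*\Let\int_{[0,1]\setminus[\alpha,\beta]}\Lambda_{\bb(u)}(\dot y(u))\drv u+\int_\alpha^\beta\Lambda_{\bb(u)}(s^*)\drv u .
\]
For all $\eps,T_0>0$ there are arbitrarily large $T$ and signals $\sigma'$, equal to $\sigma$ outside $]T_0,T[$, such that
\[
\ln\norm{\Phi_{\sigma'}(T)}\ge(J^*-\eps)T,\qquad\sup_{t>0}\dist\bigl(s^{\sigma'}(t),s^\sigma(t)\bigr)\le\eps+C^*\frac{\beta-\alpha}\alpha .
\]
The constant $C^*$ depends only on $s^*$ and the graph.
\end{lemma}

\begin{proof}
Let $g\in\R^E$ be the sum of the indicator vectors of all simple directed cycles. By strong connectivity, $g_e\ge1$ for every $e$. Put
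\[
\bar g\Let\max_eg_e,\qquad R^*\Let\max\{1,\max_es_e^*\},\qquad C^*\Let\bar gR^*.
\]
Fix $\delta\in\;]0,\alpha[$ with $(2a+3)\delta<\eps$, and put $\zeta\Let\delta^2/\bar g$. Let $(t_n)$ define $y$. We construct $\sigma'$ for $T=t_n$ with $n$ large. The symbols $O$ and $o$ refer to $n\to\infty$, with everything else fixed.

\step{Step 1: a partition adapted to the record.} The function
\[
t\longmapsto\sum_{i\in\I}\varphi\bigl(Y_i^\sigma(t)/t_n\bigr)
\]
is nondecreasing and bounded by $\abs\I$, and its jumps are at most $1/t_n$. For large $n$ there is thus a partition $\delta t_n=\tau_0^n<\dots<\tau_M^n=t_n$, with $M$ bounded in $n$, such that
\begin{equation}
\label{e:mesh}
\dist\bigl(Y^\sigma(\tau_{l-1}^n)/t_n,\ Y^\sigma(\tau_l^n)/t_n\bigr)\le\delta^2,\qquad l=1,\dots,M .
\end{equation}
We refine it to include $\alpha t_n$, $\beta t_n$, and $ut_n$ for every breakpoint $u>\delta$ of $\bb$. After passing to a subsequence, $M$ is constant and
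\[
\tau_l^n/t_n\to\theta_l,\qquad Y^\sigma(\tau_l^n)/t_n\to z^l\in[0,+\infty]^\I .
\]
Call $[\tau_{l-1}^n,\tau_l^n]$ the $l$-th \emph{window}, and put $h_l\Let\theta_l-\theta_{l-1}$. The window is \emph{long} if $h_l>0$. It is \emph{exceptional} if it is long and $[\theta_{l-1},\theta_l]\subset[\alpha,\beta]$.

The set $E_l\Let\{e\in E:z_e^l=+\infty\}$ is a union of directed cycles. Indeed, the edge part of $Y^\sigma(\tau_l^n)$ is within $O(1)$ of a nonnegative combination of simple cycles. If $e\in E_l$, then along a subsequence the coefficient of some fixed cycle through $e$, divided by $t_n$, tends to infinity. That cycle lies in $E_l$. Let $g^l$ be the sum of the indicator vectors of the simple cycles contained in $E_l$. It is at least $1$ on $E_l$ and vanishes elsewhere.

For a long window, let $b_l$ be the value of $\bb$ on $]\theta_{l-1},\theta_l[$. In their natural order these blocks form a chain. Put $s^l\Let s^*$ if the window is exceptional. For any other long window put $s^l\Let(z^l-z^{l-1})/h_l$, read as $+\infty$ on $E_l$. We have $z^{l-1}\le y\le z^l$ on $]\theta_{l-1},\theta_l[$, and $z^l_j=y_j(\theta_l)$ for all $l$ and $j\in\P$. So \eqref{e:jensen} applies to the long windows that are not exceptional, and
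\begin{equation}
\label{e:riemann}
\sum_{l\text{ long}}h_l\Lambda_{b_l}(s^l)\ge J^*-a\delta .
\end{equation}

\step{Step 2: a signal with the required growth.} For each long window take the signal given by Proposition \ref{p:block}(ii) for $b_l$, $s^l$ and $\zeta$. Restrict it to $[0,h_lt_n-R']$ and complete it to a loop. Join these loops, in order, with the connectors given by Lemma \ref{l:glue}(b). Then attach an initial segment from the mode $\sigma(\delta t_n)$ and a final segment to the mode $\sigma(t_n)$. If the constant $R'$ is large enough, these two segments can be chosen with at most $N$ switches and bounded duration, so that the total duration is exactly $(1-\delta)t_n$.

Replace $\sigma$ on $[\delta t_n,t_n]$ by the result, and call the new signal $\tilde\sigma$. The interval $[0,\delta t_n]$ lowers $\ln\norm{\Phi_{\tilde\sigma}(t_n)}$ by at most $a\delta t_n$. Lemma \ref{l:glue}(b) and \eqref{e:riemann} therefore give
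\begin{equation}
\label{e:growth}
\ln\norm{\Phi_{\tilde\sigma}(t_n)}\ge(J^*-2a\delta-\zeta)t_n-O(1).
\end{equation}

On $[\delta t_n,t_n]$ the signal $\tilde\sigma$ has $O(1)$ switches per unit interval. The piece built for a long window occupies an interval whose endpoints are within $o(t_n)$ of those of that window. The remaining windows have length $o(t_n)$. Let $w_l$ and $\tilde w_l$ be the restrictions of $\sigma$ and $\tilde\sigma$ to the $l$-th window. Put $\xi_l\Let h_l(\zeta+R^*)$ for exceptional windows and $\xi_l\Let h_l\zeta$ for all others. Proposition \ref{p:block}(ii) now gives, for every $l$,
\begin{equation}
\label{e:budget}
\begin{aligned}
\abs{Y_j(\tilde w_l)-Y_j(w_l)}&\le\xi_lt_n+o(t_n),&&j\in\P,\\
Y_e(\tilde w_l)-Y_e(w_l)&\le\xi_lt_n+o(t_n),&&e\in E\setminus E_l,\\
Y_e(\tilde w_l)&=O(t_n),&&e\in E .
\end{aligned}
\end{equation}

\step{Step 3: restoring the missing switches.} For a segment $w$, let $k(w)$ be the integer circulation obtained by closing its walk with a shortest path. Consider
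\[
p^l\Let k(w_l)-k(\tilde w_l)+m_lg+m_l'g^l .
\]
By \eqref{e:budget} there are nonnegative integers $m_l\le\xi_lt_n+o(t_n)$ and $m_l'=O(t_n)$ for which $p^l_e\ge1$ on every edge. Then $p^l$ is a positive integer circulation. By Euler's theorem there is a closed walk, based at any prescribed vertex, that uses each edge $e$ exactly $p^l_e$ times.

In the interior of each window, choose an interval on which $\tilde\sigma$ is constant and overwrite it by such a walk, based at the current mode. Call the result $\sigma'$. As these intervals shrink, $\Phi_{\sigma'}(t_n)$ tends to $\Phi_{\tilde\sigma}(t_n)$. We take them of total length at most $1$, and so short that $\norm{\Phi_{\sigma'}(t_n)}\ge\frac12\norm{\Phi_{\tilde\sigma}(t_n)}$. By \eqref{e:growth}, the required growth holds for large $n$. Moreover $\sigma'=\sigma$ outside $]\delta t_n,t_n[$, and $\delta t_n>T_0$ for large $n$.

\step{Step 4: comparison of the statistics.} On the $l$-th window, the edge counts of $\sigma'$ minus those of $\sigma$ equal $m_lg+m_l'g^l+O(1)$. Put
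\[
\omega_l\Let\begin{cases}\delta^2&\text{if }\theta_l\le\alpha,\\ \delta^2+C^*(\beta-\alpha)&\text{if }\theta_l>\alpha,\end{cases}
\]
so that $\bar g(\xi_1+\dots+\xi_l)\le\omega_l$. The sets $E_l$ increase with $l$. Summing over the first $l$ windows, we obtain
\begin{equation}
\label{e:nodes}
\frac{\abs{Y_i^{\sigma'}(\tau_l^n)-Y_i^\sigma(\tau_l^n)}}{t_n+Y_i^\sigma(\tau_l^n)}\le\omega_l+o(1),\qquad i\in\I .
\end{equation}
Indeed, for $i\notin E_l$ the numerator is at most $\omega_lt_n+o(t_n)$. For $i\in E_l$ it is $O(t_n)$, while $Y_i^\sigma(\tau_l^n)/t_n\to+\infty$.

We use the elementary inequalities
\begin{equation}
\label{e:phi}
\abs{\varphi(x')-\varphi(x)}\le\frac{\abs{x'-x}}{1+x},\qquad\abs{\varphi(rx')-\varphi(rx)}\le r\abs{\varphi(x')-\varphi(x)}\quad(r\ge1).
\end{equation}
For $t\le\delta t_n$ the two statistics coincide. For $t\ge t_n$ the difference of the records is constant, so \eqref{e:nodes} and the first inequality in \eqref{e:phi} bound the distance between the statistics by $\omega_M+o(1)$, uniformly in $t$.

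Finally, let $t$ lie in the $l$-th window. Both records are nondecreasing. Hence \eqref{e:mesh}, together with \eqref{e:nodes} at the two endpoints, gives
\[
\dist\bigl(Y^{\sigma'}(t)/t_n,\ Y^\sigma(t)/t_n\bigr)\le\delta^2+\omega_l+o(1).
\]
Apply the second inequality in \eqref{e:phi} with $r=t_n/t\le1/\delta$. If $\theta_l>\alpha$, then $\theta_{l-1}\ge\alpha$, because $\alpha$ is one of the $\theta$'s; in that case $r\le1/\alpha+o(1)$. Altogether,
\[
\sup_{t>0}\dist\bigl(s^{\sigma'}(t),s^\sigma(t)\bigr)\le2\delta+C^*\frac{\beta-\alpha}{\alpha}+o(1),
\]
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Equivalent signals have the same profiles, so Lemma \ref{l:upper} gives $\chi(\sigma')\le\Gamma(\sigma)$ for every $\sigma'\sim\sigma$.

\step{Step 1: iterating Lemma \ref{l:surgery}.} Put $\sigma_0\Let\sigma$ and $T_0\Let1$. Suppose that for each $k\ge1$ we have a time $T_k\ge T_{k-1}+1$ and a signal $\sigma_k$, equal to $\sigma_{k-1}$ outside $]T_{k-1},T_k[$, with
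\begin{equation}
\label{e:summable}
\sup_{t>0}\dist\bigl(s^{\sigma_k}(t),s^{\sigma_{k-1}}(t)\bigr)\le2^{-k}.
\end{equation}
Each $\sigma_k$ differs from $\sigma$ only on a bounded interval. So $\sigma_k\sim\sigma$, and any profile of $\sigma$ may be used at the next stage. Let $\sigma_\infty$ be the signal that equals $\sigma_k$ on $[0,T_k]$ for every $k$. By \eqref{e:summable},
\[
\dist\bigl(s^{\sigma_\infty}(t),s^\sigma(t)\bigr)\le2^{-k}+\dist\bigl(s^{\sigma_k}(t),s^\sigma(t)\bigr).
\]
Letting $t\to+\infty$ and then $k\to\infty$ shows that $\sigma_\infty\sim\sigma$.

\step{Step 2: assertions \textup{(i)} and \textup{(ii)}.} At stage $k$ choose $y$ and $\bb$ with $J(y,\bb)\ge\Gamma(\sigma)-2^{-k}$. Apply Lemma \ref{l:surgery} to $\sigma_{k-1}$ with $\alpha=\beta=1$, $\eps=2^{-k}$ and any finite $s^*$. Then \eqref{e:summable} holds and
\[
\ln\norm{\Phi_{\sigma_\infty}(T_k)}\ge\bigl(\Gamma(\sigma)-2^{1-k}\bigr)T_k .
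\]
Hence $\chi(\sigma_\infty)=\Gamma(\sigma)$. This proves (i), and (ii) follows because the maximum is attained.

\step{Step 3: assertion \textup{(iii)}.} If $\Gamma(\sigma)>0$, use (i). Suppose $\Gamma(\sigma)=0$. Lemma \ref{l:upper}, applied to a maximizer in (i), gives a profile $y$ of $\sigma$ and an itinerary $\bb$ with $J(y,\bb)=0$. We may assume that all intervals of $\bb$ have positive length.

Call a block $b$ \emph{expanding} if $\max_S\Lambda_b>0$. By \eqref{e:noncritical}, every other block has $\max_S\Lambda_b<0$, so $\bb$ contains an expanding block. For each expanding block $b$ there is a finite $s^*$ with $\Lambda_b(s^*)>0$. To see this, apply Proposition \ref{p:block}(ii) at a maximum point of $\Lambda_b$, with $\zeta<\max_S\Lambda_b$, and take $s^*\in\Omega(\pi)$. This point is finite, and Proposition \ref{p:block}(i) gives $L(s^*)\ge\max_S\Lambda_b-\zeta$ for every certificate $L$.

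We choose a point $u^*\in\;]0,1[$, an expanding block $b^*$, and short nondegenerate intervals $[\alpha,\beta]\ni u^*$ as follows.
\begin{itemize}[label=\(\circ\), leftmargin=*]
\item Suppose that $\bb$ contains a block that is not expanding. Let $u^*$ be a breakpoint between such a block and an expanding block $b^*$. Take $[\alpha,\beta]$ with one endpoint at $u^*$, on the side of the block that is not expanding. Move the breakpoint so that $\bb=b^*$ on $]\alpha,\beta[$.
\item Suppose that all blocks of $\bb$ are expanding. The integrand of $J(y,\bb)$ is nonpositive on a set of positive measure. Let $u^*$ be a Lebesgue point of the integrand in this set, other than a breakpoint. Put $b^*\Let\bb(u^*)$ and centre $[\alpha,\beta]$ at $u^*$.
\end{itemize}
Fix a finite $s^*$ with $\Lambda_{b^*}(s^*)>0$. In both cases, the average of the original integrand over $[\alpha,\beta]$ is less than $\Lambda_{b^*}(s^*)$ once the interval is short enough. Then $J^*>J(y,\bb)=0$ in Lemma \ref{l:surgery}.

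At stage $k$, take the interval so short that also $C^*(\beta-\alpha)/\alpha\le2^{-k-1}$. Apply the lemma with $\eps=\min\{2^{-k-1},J^*/2\}$ and with $T_k\ge2k/J^*$. Then \eqref{e:summable} holds and $\ln\norm{\Phi_{\sigma_\infty}(T_k)}\ge k$. So some column of $\Phi_{\sigma_\infty}$ is an unbounded solution. The last assertion of (iii) follows from this and (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:convex}]
Let $\gamma$ be the right-hand side of \eqref{e:primal}. It is attained, by upper semicontinuity and compactness. If $\Omega(\sigma)\subset K$, every profile satisfies $y(u)\in uK$. For an itinerary with breakpoints $u_k$, the points $z^k\Let y(u_k)$ form an element of $Z_q(K)$. Now \eqref{e:jensen} gives $J(y,\bb)\le\gamma$, so $\chi(\sigma)\le\Gamma(\sigma)\le\gamma$.

Conversely, let a chain and a tuple $(z^k)$ attain $\gamma$. Each increment $z^k-z^{k-1}$ is nonnegative, and its edge part is a circulation. Every vector $z$ with these two properties is within $O(1)$ of the record of a loop, uniformly in $z$. Indeed, round the coefficients of a cycle decomposition up to positive integers, using every simple cycle, and take an Euler tour. Then divide the time $z_j+1$ among the visits to each mode $j$.

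Build a signal $\sigma$ in stages $n=1,2,\dots$. In stage $n$, for $k=1,\dots,q$ in turn, run $n!$ copies of a loop with record $n!\,(z^k-z^{k-1})+O(1)$. Stage $n$ ends at a time $t_n=(1+o(1))(n!)^2$. During this stage, $Y^\sigma(t)$ stays within $O(n!)$ of the convex cone generated by $K$, and $n!=o(t_{n-1})$. Hence $\Omega(\sigma)\subset K$.

Let $u_k$ be the sum of the time coordinates of $z^k$. A profile along a subsequence of $(t_n)$ has velocity $(z^k-z^{k-1})/(u_k-u_{k-1})$ on each nonempty interval $]u_{k-1},u_k[$. The terms with $u_k=u_{k-1}$ contribute zero to \eqref{e:primal}. Therefore $\Gamma(\sigma)\ge\gamma$. Equivalent signals have the same limit set, so Theorem \ref{t:main} gives \eqref{e:primal} and the two stability assertions.

Finally, $\sum_kL_k(z^k-z^{k-1})$ is bilinear in $(L_k)$ and $(z^k)$. The certificates form convex sets by Proposition \ref{p:block}(iii), and $Z_q(K)$ is compact and convex. For a bilinear function on a product of two finite-dimensional convex sets, one of them compact, the supremum and the infimum may be interchanged \cite{Sion}. This gives \eqref{e:dual}.
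\end{proof}

\end{document}
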